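# Nonparametric trend estimation with time–varying noise: how long must stationarity last?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hölder trend of smoothness $m$ is observed at $T$ points in Gaussian noise $\sigma_tY_t$. The process $Y$ is stationary, with unknown spectrum and memory parameter $0\le d<\min(m,1/2)$. The scale $\sigma_t$ is unknown, may range over powers of $T$, and changes at unknown times at least $L$ apart. We determine how large $L$ must be for one estimator to match, up to a constant and for every such covariance, the minimax risk available when the covariance is known. Under long memory the necessary and sufficient length is of order $N^{2d/(1+2d)}$, where $N$ is the number of observations in the classical optimal window. Below this length the risk is inflated by a factor of order at least $(N^d/L^{d+1/2})^{2m/(2m+1)}$, even if $\sigma_t$ tends uniformly to a constant. This order is exact in a polynomial range of $L$. Under short memory the necessary and sufficient length is three. We also find the order of the known–covariance risk for every scale sequence. Under long memory it is governed by a fractional Sobolev energy of $1/\sigma$, so that nonstationarity carries information which wavelet thresholding cannot use.

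KEYWORDS: non–stationary time series, local stationarity, long memory, heteroskedasticity, minimax estimation, generalized least squares.

## 1 Introduction

Wavelet thresholding was first analysed in white noise (Donoho and Johnstone (1994)), and then in stationary noise with short or long memory (Wang (1996), Johnstone and Silverman (1997)). Motivated by hormone series with a changing noise level, von Sachs and MacGibbon (1997) extended it to errors that are locally stationary in the sense of Dahlhaus (1997). They estimate thresholds on segments where the noise is nearly stationary, and argue that these segments must contain a growing number of observations.

We ask how many observations are really needed. We study modulated errors, the first example of local stationarity in their paper:

$$X_t=\mu(t/T)+\sigma_tY_t,\qquad t=1,\dots,T. \tag{1}$$

Here $Y$ is stationary with spectrum of order $|\omega|^{-2d}$, and $\sigma$ is constant on unknown segments of length at least $L$. A worst–case rate over all covariances cannot answer the question, since it is attained by ignoring the variation of $\sigma$. We therefore compare an estimator, for each covariance separately, with the best estimator that knows this covariance. Let $N$ be the number of observations in the optimal window for stationary errors. Our main result is that the ratio of the two risks can be kept bounded if and only if

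$$L\ge3\quad(d=0),\qquad\qquad L\gtrsim N^{2d/(1+2d)}\quad(0<d<1/2).$$

The second condition has a simple explanation. The low–frequency part of $Y$ looks like a trend, but it is multiplied by $\sigma$ and the trend is not. Changes of scale thus help to separate the two. A window contains $n=N/L$ segments, and the covariance matrix of their means has condition number of order $n^{2d}$. Relative changes of $\sigma$ as small as $n^{-d}$ are therefore useful to someone who knows them. The data reveal such changes only down to size $L^{-1/2}$, and equating the two sizes gives the critical length.

Adaptation to a smooth variance function with independent errors is classical (Carroll (1982), Efromovich and Pinsker (1996)). Gaïffas (2006) obtained rates for spatially inhomogeneous information. The long memory rate goes back to Hall and Hart (1990), and Guo and Koul (2007) allowed a smooth scale function. Efromovich (1999) showed that a random design can overcome long memory. Here the design is fixed, and the unknown scale plays a similar part.

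Short groups with unknown variances have been studied mainly in parametric models with independent errors. The special role of groups of size two is already visible in the common mean equations of Bartlett (1936) and Neyman and Scott (1948). Compton and Valiant (2023) come within logarithms of known–variance rates when two coordinates share a variance; see also Han, Shetty and Shkrob (2026) and Compton and Schramm (2026). Our short memory result is a nonparametric counterpart for dependent data. We know of no precedent for the long memory threshold.

Section 2 introduces the model and the estimator and gives the upper bounds. Section 3 compares them with thresholding in an example. Section 4 gives the lower bounds and the resulting characterization. Further comments and an Appendix with the remaining proofs close the paper.

## 2 Estimation for regression with modulated errors

### 2.1 The error model

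Let $T$ be a power of two. Fix $0\le d<1/2$, $m>d$ and $\kappa\ge1$. Let $m_0$ be the largest integer below $m$, and put $\alpha=\min(m,1)$. In (1) we assume:

**(A1)** $\mu$ belongs to the set $\mathcal F$ of functions on $[0,1]$ with $|\mu|\le1$ and $|\mu^{(m_0)}(x)-\mu^{(m_0)}(x')|\le|x-x'|^{m-m_0}$.

**(A2)** $Y$ is centred, stationary and Gaussian, with $\operatorname{cov}(Y_0,Y_t)=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)e^{i\omega t}d\omega$ and $\kappa^{-1}\le|\omega|^{2d}f(\omega)\le\kappa$.

**(A3)** $T^{-\kappa}\le\sigma_t\le1$, and $\{1,\dots,T\}$ splits into segments of length at least $L$ on which $\sigma$ is constant.

**Definition 2.1** *The known–covariance risk and the price of not knowing the covariance are*

$$R(f,\sigma)=\inf_{\hat\mu}\sup_{\mu\in\mathcal F}E\|\hat\mu-\mu\|_{L_2}^2,\qquad 
\Pi_T(L)=\inf_{\hat\mu}\sup_{f,\sigma}\frac{\sup_{\mu\in\mathcal F}E\|\hat\mu-\mu\|_{L_2}^2}{R(f,\sigma)} .$$

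Throughout we write

$$N=T^{2m/(2m+1-2d)},\qquad \Lambda=1+N^dL^{-d-1/2}. \tag{2}$$

Positive constants $c,C$ depend only on $m,d,\kappa$, on a fixed $\epsilon>0$ introduced below, and on the orders of the moments considered. The Euclidean norm is $|\cdot|$, products of vectors are coordinatewise, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

Dyadic intervals $B\subset(0,1]$ are open on the left. We write $t\in B$ for $t/T\in B$, and $N_B=T|B|$. The information in $B$ is $W(B)=W_1(B)+W_2(B)$, where

$$W_1(B)=\sum_{s\ne t\in B}\frac{(\sigma_s^{-1}-\sigma_t^{-1})^2}{|s-t|^{1+2d}},\qquad W_2(B)=N_B^{-2d}\sum_{t\in B}\sigma_t^{-2}. \tag{3}$$

For $d=0$ we set $W_1=0$ instead. Call $B$ *poor* if $|B|^{2m}W(B)\le1$, and put

$$Q(\sigma)=\sum_{B\text{ poor}}|B|^{2m+1}. \tag{4}$$

Intervals without observations are poor, so $Q\ge cT^{-2m}$.

We need three elementary inequalities. Let $d>0$. For sequences on $\mathbb Z$ put

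$$|x|_Y^2=\operatorname{var}\sum_t x_tY_t,\qquad [g]^2=\sum_{s\ne t}(g_s-g_t)^2|s-t|^{-1-2d}.$$

Parseval's formula gives $[g]^2\asymp\int|\hat g|^2|\omega|^{2d}$. Hence, with the supremum over finitely supported $g$,

$$|x|_Y\asymp\sup_g\langle x,g\rangle/[g]. \tag{5}$$

If $x$ is supported on a set $E$ of $n$ consecutive integers, then

$$|x|_Y^2\le Cn^{2d}|x|^2,\qquad \sum_{t\in E}g_t^2\le Cn^{2d}[g]^2 . \tag{6}$$

For the first bound, split the spectral integral at $|\omega|=1/n$ and use $|\hat x|^2\le n|x|^2$ near zero. The second is its dual.

For a vector $a$ on a finite set $E\subset\mathbb Z$, let $\mathcal D(a)=\langle A_0a,a\rangle$ be the sum defining $[a]^2$, restricted to $s,t\in E$. Put $A=A_0+\lambda I$ with $\lambda\ge n^{-2d}$, and $|a|_A^2=\langle Aa,a\rangle$. If $|\chi_t|\le\eta$ and $|\chi_s-\chi_t|\le\eta(|s-t|/n)^\alpha$, then

$$|\chi a|_A\le C\eta|a|_A. \tag{7}$$

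Indeed, $(\chi_sa_s-\chi_ta_t)^2\le2\eta^2(a_s-a_t)^2+2a_t^2(\chi_s-\chi_t)^2$, and $\sum_{j\ge1}\min(1,j/n)^{2\alpha}j^{-1-2d}\le Cn^{-2d}$ because $\alpha>d$. The same calculation bounds $[\chi a]$ if $\chi$ satisfies the conditions on $\mathbb Z$ and vanishes off $E$. For $d=0$ we put $[g]=|g|$ and $A_0=0$, and (5)–(7) are immediate.

### 2.2 The non–linear multiresolution estimator

The estimator refines a piecewise polynomial from coarse to fine scales. It uses pairwise tests in the manner of Le Cam (1973) and Birgé (1983). Suppose that each dyadic interval $J$ has been given an odd function $S_J$ of the vector $(y_t)_{t\in J}$. Fix a power of two $K$ and $K_0\ge2$, and put $K_1=2^m(K_0+2)+2$.

For a dyadic $I$, let $\|\cdot\|_I$ be the supremum norm on $I$. Let $\mathcal P_I$ be a maximal $|I|^m$–separated set of polynomials of degree at most $m_0$. To compare $\pi,\pi'\in\mathcal P_I$, split $I$ into $K$ equal parts. Take the first part $J$ whose closure contains a maximizer $x_0$ of $|\pi-\pi'|$, and form

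$$y_t=\frac{2X_t-(\pi+\pi')(t/T)}{(\pi-\pi')(x_0)},\qquad t\in J.$$

We say that $\pi$ *beats* $\pi'$ if $S_J(y)>0$. Two polynomials cannot beat each other.

Given the fit $\hat\pi$ on the parent of $I$, with $\hat\pi=0$ when $I=(0,1]$, the candidates on $I$ are the elements of $\mathcal P_I$ within $K_1|I|^m$ of $\hat\pi$. Choose a candidate that beats all candidates at distance at least $K_0|I|^m$ from it. If there is none, retain $\hat\pi$. The fits on the intervals of length $1/T$ form $\hat\mu$.

The tests will be applied to data of the form

$$y_t=\delta_t+\tau_tY_t,\quad \tau_t=\sigma_t/h,\quad h\ge|J|^m,\qquad |\delta_t-1|\le\eta_0,\quad|\delta_s-\delta_t|\le\eta_0\Big(\frac{|s-t|}{N_J}\Big)^{\alpha}, \tag{8}$$

where $\eta_0$ is a small constant. Let $k(J)$ be the smallest power of two $k\ge8$ such that at least $k/8$ of the $k$ equal parts of $J$ are poor. Note that $k(J)\le\max(8,2N_J)$.

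**Lemma 2.2** *Let $k_*\ge1$. Suppose that for every $J$ and all data (8),*

$$P(S_J(y)\le0)\le C\{k(J)/k_*\}^{-2m-1}. \tag{9}$$

*If $K$ and $K_0$ are sufficiently large constants, then $\sup_{\mathcal F}E\|\hat\mu-\mu\|_{L_2}^2\le Ck_*^{2m}Q(\sigma)$.*

*Proof.* Choose $\pi^*\in\mathcal P_I$ within $|I|^m$ of a Taylor polynomial of $\mu$. Then $\|\mu-\pi^*\|_I\le2|I|^m$. Markov's inequality $\|\dot\pi\|_I\le2m_0^2\|\pi\|_I/|I|$ and Taylor's formula show that $\mu-\pi^*$ has increments at most $C|I|^m(|x-x'|/|I|)^\alpha$. Markov's inequality also shows that $\pi^*-\pi'$ has relative variation $O(1/K)$ on $J$. Thus, for large $K$ and $K_0$, the comparison of $\pi^*$ with any $\pi'$ at distance at least $K_0|I|^m$ produces data with the law (8).

Say that $I$ fails if $\pi^*$ does not beat every $\pi'\in\mathcal P_I$ at distance between $K_0|I|^m$ and $2K_1|I|^m$. This involves a bounded number of non–random comparisons. Until the first failure, induction shows that $\pi^*$ is an eligible candidate and that the chosen fit is within $(K_0+2)|I|^m$ of $\mu$. If the first failure above a point occurs at $I$, all later corrections there sum to at most $C|I|^m$. Consequently

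$$E\|\hat\mu-\mu\|_{L_2}^2\le CT^{-2m}+C\sum_J|J|^{2m+1}\min\big[1,\{k(J)/k_*\}^{-2m-1}\big].$$

Counting poor parts gives $\sum_{J:k(J)=k}|J|^{2m+1}\le8k^{2m}Q$. Summing over the powers of two $k$ completes the proof. ∎

### 2.3 The local tests

**Known scale.** Take $S_J=\langle A\sigma^{-1},\sigma^{-1}y\rangle$, with $A$ indexed by $t\in J$ and $\lambda=N_J^{-2d}$.

**Unknown scale, $d=0$.** Sum over all triples of consecutive observations in $J$:

$$S_J=\sum_t\psi(y_t,y_{t+1},y_{t+2}),\qquad \psi(x)=\frac{x_1+x_2+x_3}{1+|x|^2}. \tag{10}$$

This is a regularized, sliding form of the Neyman–Scott estimating function.

**Unknown scale, $d>0$.** Fix $\epsilon>0$ and suppose that $L\ge N^{d+\epsilon}$. We may assume that $T$ is large and $N_J\ge256$, since otherwise (9) is trivial. Let $\ell$ be the largest power of two not exceeding $\min(L/16,N_J/128)$. Split $J$ into $n=N_J/\ell$ consecutively numbered blocks. A bar denotes the vector of block means, $J'$ is the middle half of $J$, and $\Delta y_t=y_t-y_{t-1}$. Use the first applicable rule among the following.

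(a) If $N_J>N^{1+\epsilon}$, take $S_J=\sum_{t\in J}y_t$.

(b) Let $\hat s_b$ be the root mean square of the differences within block $b$. Let $b^*$ minimize $\max(\hat s_{b-1},\hat s_b,\hat s_{b+1})$, with minimum $\hat s$. If $n=128$, or if $\hat s\le C_*$ for a large constant $C_*$, take $S_J=\bar y_{b^*}$.

(c) Fix two real even filters $\phi^{(1)},\phi^{(2)}$ whose transfer functions are $C^\infty$, nonzero and disjointly supported. Put $D=\lceil N^{\epsilon(1-2d)/4}\rceil$ and $w_j=(1+|j|)^{-\gamma}$, where the constant $\gamma\ge2$ is so large that $(D/2)^\gamma>T^\kappa$. For $t\in J'$ let

$$V^{(i)}_t=\sum_{|j|\le D}\phi^{(i)}_j\Delta y_{t-j},\qquad \hat u^{(i)}_t=\Big\{\sum_{|j|\le D}\big(w_jV^{(i)}_{t+j}\big)^2\Big\}^{-1/2}. \tag{11}$$

With $A$ indexed by the blocks of $J'$, take

$$S_J=\Big\langle A\,\overline{\hat u^{(1)}},\ \overline{\hat u^{(2)}y}\Big\rangle,\qquad \lambda=\Lambda_Jn^{-2d},\quad \Lambda_J=\max(1,n^d\ell^{-1/2}). \tag{12}$$

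Formula (12) is a generalized least squares score with a ridge. Its two estimates of $1/\tau_t$ come from disjoint frequency bands, which is a spectral version of sample splitting (Schick (1986)). The slowly decaying weights in (11) keep these estimates stable next to very large jumps. No change point has to be located.

**Lemma 2.3** *For sufficiently small $\eta_0$, inequality (9) holds*

*(i) with $k_*=1$ for the known–scale test;*

*(ii) with $k_*=1$ for (10), if $d=0$ and $L\ge3$;*

*(iii) with $k_*=\Lambda^{1/(2m+1)}$ for (a)–(c), if $d>0$ and $L\ge N^{d+\epsilon}$.*

*If the change points are known, and blocks within $3D$ of them are omitted from (12), then (iii) holds for $L\ge N^\epsilon$.*

The proof is in the Appendix.

### 2.4 Upper bound on the price of an unknown covariance

**Theorem 2.4** *Assume (A1)–(A3).*

*(i) For every $f$ and $\sigma$, $R(f,\sigma)\asymp Q(\sigma)$.*

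*(ii) If $d=0$ and $L\ge3$, then $\Pi_T(L)\le C$.*

*(iii) If $d>0$ and $L\ge N^{d+\epsilon}$, then $\Pi_T(L)\le C\Lambda^{2m/(2m+1)}$. If the estimator may use the change points, the same bound holds for $L\ge N^\epsilon$.*

*Proof.* By Lemmas 2.2 and 2.3 it suffices to show that $R\ge cQ$. We use Assouad's lemma (Tsybakov (2009), Theorem 2.12) in the following form. Let functions $g_B$ have disjoint supports, and suppose that adding one of them to any sum of the others moves the law of the data by at most $1/2$ in total variation. Then the risk of any estimator, averaged over all such sums, is at least $c\sum\|g_B\|_{L_2}^2$.

Let $\varphi_B$ be a fixed smooth bump rescaled to $B$, and put $g_B=c_1|B|^m\varphi_B$. For disjoint intervals and small $c_1$, all sums of the $g_B$ lie in $\mathcal F$. By (5) and (7), adding $g_B$ gives a Kullback–Leibler divergence of at most $C[g_B/\sigma]^2\le Cc_1^2|B|^{2m}W(B)$. Apply the lemma to the maximal poor intervals. Every poor interval lies in one of them, and the sum of $|B'|^{2m+1}$ over all dyadic $B'\subset B$ is $C|B|^{2m+1}$. Hence $R\ge cQ$. ∎

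## 3 An example: comparison with wavelet thresholding

Let $d>0$, and let $\sigma$ alternate between $1/2$ and $1$ on segments whose length $L\le N$ is a power of two. Each jump contributes order $L^{1-2d}$ to $W_1$. Thus $W(B)\asymp N_B\min(N_B,L)^{-2d}$ for $N_B\ge1$, and

$$R(f,\sigma)\asymp(L^{2d}/T)^{2m/(2m+1)}.$$

For $L=o(N)$ this is of smaller order than the stationary rate $(N/T)^{2m}$.

Coefficientwise rules gain nothing from the modulation. Let $\psi_B$ be a smooth wavelet of height one on $B$. Taking $g=\psi_B$ in (5) gives $\operatorname{var}\sum_t\psi_B(t/T)\sigma_tY_t\ge cN_B^{1+2d}$, as for stationary errors. The argument of Section 2.4, applied to each empirical coefficient at the level $N_B\asymp N$, shows that every such rule has maximal risk at least $c(N/T)^{2m}$. This holds even with thresholds chosen from the true covariance.

For instance, if $m=1$ and $d=1/4$, the critical length is $L=T^{4/15}$. At this length the estimator of Section 2 has risk of order $T^{-26/45}$, while coefficientwise rules cannot improve on $T^{-2/5}$.

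## 4 Lower bounds on the price of an unknown covariance

We draw $\sigma$ at random, so that it is informative to someone who sees it but the mixture seen by the statistician is not.

**Theorem 4.1** *The following bounds hold even if the estimator may use $f$ and the segmentation.*

*(i) If $d>0$, then $\Pi_T(L)\ge c\Lambda^{2m/(2m+1)}$ for all $1\le L\le T$. This holds for every fixed $f$ in (A2), and with scales that converge uniformly to $1/2$.*

*(ii) If $d=0$ and $L\le2$, then $\Pi_T(L)\ge c(\log T)^{2m/(2m+1)}$.*

The proof is in the Appendix. Since $d<2d/(1+2d)$ for $0<d<1/2$, the critical length lies inside the range of Theorem 2.4(iii) for small $\epsilon$. The two theorems therefore give the main result.

**Corollary 4.2** *Let $L=L_T$. If $d=0$, then $\Pi_T(L_T)$ is bounded if and only if $L_T\ge3$ for all large $T$. If $d>0$, it is bounded if and only if*

$$\liminf_{T\to\infty}\ L_T\,N^{-2d/(1+2d)}>0 .$$

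*Moreover, for $d>0$ and $L\ge N^{d+\epsilon}$,*

$$\Pi_T(L)\asymp\big(1+N^d/L^{d+1/2}\big)^{2m/(2m+1)}.$$

## 5 Some further comments

### 5.1 Scope of the results

For $d=0$ the upper bound uses neither the stationarity of $Y$ nor the bounds on $\sigma_t$. It needs only that the covariance matrix of $Y$ has its eigenvalues in $[\kappa^{-1},\kappa]$. It thus covers the Gaussian errors of Corollary 4.2 in von Sachs and MacGibbon (1997), multiplied by any positive scale that is constant on runs of length at least three.

The characterization of a bounded price is complete, but its exact order remains open when the change points are unknown and $L\le N^d$. The estimator uses $m,d,\kappa$ and a lower bound for $L$. We have not treated adaptation to these parameters, general Besov classes or non–Gaussian errors.

### 5.2 Conclusion

Whether stationary segments must grow with the sample size depends on the memory of the noise. Under short memory they need not. Under any positive memory they must grow like an explicit power of $T$, and segments of this length suffice to use all the information in the modulation, up to a constant factor in the risk.

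## 6 Appendix

### Proof of Lemma 2.3

Let $J''$ be the middle quarter of $J$, put $u_t=1/\tau_t$, and let

$$Z_J=h^2\{k_*^{-2m-1}W_1(J'')+W_2(J'')\}.$$

We may assume $k(J)\ge16k_*$. Put $k=k(J)/2$. More than $k/8$ of the $k$ parts of $J$ lie in $J''$ and are not poor. Summing over them gives $k/8\le(|J|/k)^{2m}\{W_1(J'')+k^{2d}W_2(J'')\}$. Hence

$$Z_J\ge c\{k(J)/k_*\}^{2m}. \tag{13}$$

**(i)** By (7), the mean of $\langle Au,uy\rangle$ is at least $|u|_A^2/2$. By (5) and (6), its variance is $|Au|_Y^2\le C|u|_A^2$. Since $|u|_A^2=h^2W(J)\ge cZ_J$, the error probability is at most $e^{-cZ_J}$.

**(ii)** We use Anderson's inequality (Anderson (1955)): the probability that a centred Gaussian vector falls in a ball does not increase as the centre of the ball moves away from zero along a ray.

Let $z$ be the noise in a triple, and let $v$ be the largest value of $\min(1,u_t^2)$ in that triple. Then $z$ has an independent component $\kappa^{-1/2}(\min\tau_t)G$, with $G$ standard normal in $\mathbb R^3$. As $E|G+a|^{-2}\le E|G|^{-2}=1$,

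$$E(1+|z+a|^2)^{-1}\le Cv\qquad\text{for all }a\in\mathbb R^3. \tag{14}$$

We claim that $E\psi(z+\mathbf 1)\ge0$, and that $E\psi(z+\mathbf 1)\ge cv$ if $\tau$ is constant on the triple. Put $g_r(x)=P(|z+x\mathbf 1|\le r)$. The expectation in question is the derivative at $x=1$ of

$$\tfrac12E\log(1+|z+x\mathbf 1|^2)=\int_0^\infty\{1-g_r(x)\}\frac{r\,dr}{1+r^2},$$

so it is nonnegative. If the common scale $\tau$ is below a small constant $\tau_0$, the second claim follows because $\psi$ is Lipschitz and $\psi(\mathbf 1)=3/4$. Otherwise let $\Sigma=\operatorname{cov}z$ and $\beta=\mathbf 1'\Sigma^{-1}\mathbf 1\asymp\tau^{-2}$. Then

$$g_r(x)=e^{-x^2\beta/2}E\big[\cosh(xz'\Sigma^{-1}\mathbf 1);\,|z|\le r\big].$$

For $|z|\le r_0=\tau/\sqrt{2\kappa}$ we have $(z'\Sigma^{-1}\mathbf 1)^2\le\beta/2$. Since $y\sinh y\le y^2\cosh y$, this gives $-g_r'(1)\ge\beta g_r(1)/2\ge c\beta$ for $r_0/2\le r\le r_0$. Integration over this range proves the claim.

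Let $n_0=\sum_{t\in J}\min(1,u_t^2)$. Each part of $J$ that is not poor contributes at least one, so $n_0\ge ck(J)$. All but four points of $J$ lie in a triple within $J$ of constant scale. Both $\psi^2$ and $|\nabla\psi|$ are at most $C/(1+|x|^2)$. Thus (14) and the claim give, summing over triples,

$$\sum E\psi\ge c(n_0-4)-C\eta_0n_0,\qquad \sum E\psi^2\le Cn_0 .$$

Theorem 1(i) of Chen, Dafnis and Paouris (2015) states the following. If the covariance of centred, jointly Gaussian vectors $\xi_i$ is at most $p$ times its block diagonal, then $E\prod F_i(\xi_i)\le\prod\|F_i(\xi_i)\|_p$ for nonnegative $F_i$. This applies to disjoint triples with $p=\kappa^2$. Hölder's inequality over the three residue classes then yields, for a small constant $x>0$,

$$P(S_J\le0)\le Ee^{-xS_J}\le\exp\Big(-x\sum E\psi+3\kappa^2x^2\sum E\psi^2\Big)\le Ce^{-cn_0}.$$

**(iii)** By (13) and $k(J)\le2N_J$, it suffices to prove that, for every fixed $q$,

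$$P(S_J\le0)\le C\{(1+Z_J)^{-q}+N_J^{-q}\}. \tag{15}$$

*Step 1: rules (a) and (b).* By (6) and $\sigma\le1$, the average of $y$ over $J$ has variance at most $C(N/N_J)^{2m+1-2d}$. This settles (a). From now on $N_J\le N^{1+\epsilon}$, so $\ell$ is at least of the order of a positive power of $N_J$. Put $v=\ell^{2d-1}$ and $\tau_*=\min_{J'}\tau_t$.

The process $\Delta Y$ has bounded spectrum and variance bounded below. By Gaussian concentration, outside an event of probability $Cne^{-c\ell}$, every block of constant scale $\tau$ satisfies $c\tau-1\le\hat s_b\le C\tau+1$. Each value of $\tau$ on $b^*$ fills one of the blocks $b^*-1,b^*,b^*+1$, and $\tau_*$ fills three consecutive blocks. Hence

$$\max_{t\in b^*}\tau_t\le C(\hat s+1),\qquad \hat s\le C_1(\tau_*+1).$$

Take $C_*=2C_1$. By (6), a block on which $\tau\le x$ has $P(\bar y_b\le0)\le\exp\{-c/(vx^2)\}$.

If $n=128$, there are boundedly many jumps in $J$, so $Z_J\le C/(v\tau_*^2)$, and a union bound over the blocks gives (15). If $n>128$, the probability that (b) is applied and errs is $O(N_J^{-q})$. So is the probability that (b) is not applied, when $\tau_*\le1$. It remains to prove (15) for the statistic (12), unconditionally, when $\ell\asymp L$ and $u_t\le1$ on $J'$.

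*Step 2: block inequalities.* For a vector $\theta$ indexed by blocks, let $\|\theta\|_*^2=v^{-1}\operatorname{var}\sum_b\theta_b\bar Y_b$. This is a Hilbert norm, and by (6) it is bounded on coordinate vectors. Jensen's inequality gives $\mathcal D(\bar g)\le Cv[g]^2$ and $\sum_b\sum_{t\in b}(g_t-\bar g_b)^2\le\ell^{2d}[g]^2$. Together with (5) and (6), these imply

$$\|\theta\|_*\le Cn^d|\theta|,\qquad \|A_0a\|_*^2\le C\mathcal D(a),\qquad |x|_Y\le C\ell^d|x|+\sqrt v\,\|\ell\bar x\|_* . \tag{16}$$

Also $\lambda\le1$, so $A$ has bounded absolute row sums and $|Aa|\le C|a|_A$.

Call $t$ *clean* if there is no change point within $3D$ of it. Each block has $O(D)$ points that are not clean. Assign to each $t$ a block of clean points in its own segment, at most two blocks away. The points assigned to blocks $b,b'$ of different segments lie in disjoint intervals of length $O(\ell)$. As $d<1/2$, the sum of $|s-t|^{-1-2d}$ over these pairs of points is at most $C\ell^{1-2d}|b-b'|^{-1-2d}$. With $M=|\bar u|_A^2$ we obtain

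$$M/(v\Lambda_J)\ge ch^2\{W_1(J'')/\Lambda_J+W_2(J'')\}.$$

Now $\Lambda_J\le C\Lambda\max(1,N_J/N)^d$, while $\sigma\le1$ gives $h^2W_2(J'')\ge c(N_J/N)^{2m+1-2d}$. Thus $\Lambda_J\le C\Lambda\{1+h^2W_2(J'')\}$, and the arithmetic–geometric mean inequality gives

$$1+M/(v\Lambda_J)\ge c\sqrt{Z_J}. \tag{17}$$

We may therefore assume $M\ge v$. Put $H=\sqrt{\Lambda_JM}$, $u_b^+=\max_{t\in b}u_t$ and $U=|u^+|$. The same assignment of clean blocks, with $u\le1$ used on the four end blocks, and the inequality $\lambda\Lambda_J\ge1/\ell$ give

$$U\le C|\bar u|+2,\qquad U\le C\sqrt\ell\,H,\qquad |\bar u|H\le n^dM. \tag{18}$$

*Step 3: the scale estimates.* We omit the filter index where possible. Let $\Theta_t=\hat u_t\max_{|s-t|\le3D}\tau_sw_{t-s}$. Whatever the deterministic mean of the data, for every fixed $p$,

$$\|\Theta_t\|_p\le C. \tag{19}$$

To see this, note that by the choice of $\gamma$ the maximum is attained at some $s$ with $|s-t|\le D/2$. Fix an integer $p'>p$, and take an interval $E$ of large constant length next to $s$ in its segment. Since $f\ge c$, the process $Y$ contains an independent white noise component. Condition on everything except this component on $E$. The values of $V$ at the $p'$ central points of $E$ then have covariance $c\tau_s^2$ times the Gram matrix of $p'$ translates of $\Delta\phi$, restricted to $E$. This matrix is nonsingular when $E$ is long enough. The weights of these points are comparable to $w_{t-s}$, so $P(\Theta_t>x)\le Cx^{-p'}$. This proves (19).

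We now define idealized versions $\rho_t$ of $\tau_t\hat u_t$. For clean $t$, use the untruncated filter and put

$$\rho^{(i)}_t=\Big\{\sum_{|j|\le D}w_j^2(\phi^{(i)}*\Delta Y)_{t+j}^2\Big\}^{-1/2}.$$

For other $t$, let $\rho_t$ be $\tau_t\hat u_t$ computed with $\delta=0$. All $\rho_t$ are even functions of $Y$, with bounded moments by the proof of (19). At clean points the families for $i=1$ and $i=2$ are independent, and they have constant means $\rho_i\asymp1$.

Since $1/\hat u_t$ is a Euclidean norm, replacing $\delta$ by zero changes it by at most $CN_J^{-\alpha}$. The filters decay faster than any power. Hence

$$\|\hat u_t-u_t\rho_t\|_p\le Cu_t(N_J^{-\alpha}u_t+T^{-10}). \tag{20}$$

We use the Gaussian Poincaré inequality $\|F-EF\|_p\le C\big\||\nabla F|_Y\big\|_p$, $p\ge2$ (Pisier (1986)). Its use for the $\rho_t$ is justified by adding a vanishing constant under the square root. We claim that for any random $x_t$ with $\|x_t\|_{2p}\le\xi_b/\ell$ for $t\in b$,

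$$\Big\|\,\Big|\sum_tx_t\nabla\rho_t\Big|_Y\Big\|_p^2\le C|\xi|^2/\ell. \tag{21}$$

The rapid decay of $\phi$ gives $\sum_jw_j^2\phi_{t+j-s}^2\le Cw_{t-s}^2$. For clean $t$, the derivative of $\rho_t$ with respect to $\Delta Y_s$ is therefore at most $C\rho_t^2w_{t-s}$. As $w$ is summable and $\Delta Y$ has bounded spectrum, the inequalities of Minkowski and Young prove (21) for the clean points.

For the other points, $|\partial\rho_t/\partial Y_s|\le C\Theta_t^2$, and this derivative vanishes for $|s-t|>3D$. Block $b$ thus contributes a vector with $O(D)$ entries, each of $L_p$ norm $O(D\xi_b/\ell)$. By (16), these points contribute at most $CD^4(\ell^{2d-1}+N_J^{2d}\ell^{-2})|\xi|^2/\ell$. The choice of $D$ and the assumption $L\ge N^{d+\epsilon}$ give

$$D^4(\ell^{2d-1}+N_J^{2d}\ell^{-2})\le C,\qquad n^dD/\ell\le C/D, \tag{22}$$

and (21) follows.

*Step 4: the signal term.* For a random block vector put $\|\xi\|^2=\sum_b\|\xi_b\|_p^2$. The matrix $A$ is bounded in this norm. All estimates hold for every fixed $p$, so we use Hölder's inequality freely. Write

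$$a=\overline{u\rho^{(1)}}=\rho_1\bar u+e+\tilde e,\qquad \overline{u\delta\rho^{(2)}}=\rho_2\overline{u\delta}+e'+\tilde e',\qquad \overline{\rho^{(2)}}=\rho_2\mathbf 1+e''+\tilde e''.$$

Here the terms without a tilde collect the deviations $\rho_t^{(i)}-\rho_i$ at clean points, and those with a tilde collect the rest. Thus $e$ is independent of $(e',e'')$. By (21), for deterministic $\xi$,

$$\|e_b\|_p\le Cu_b^+\ell^{-1/2},\qquad \|\langle\xi,e\rangle\|_p\le C|\xi|\ell^{-1/2},\qquad\text{while}\qquad\|\tilde e_b\|_p\le Cu_b^+D/\ell. \tag{23}$$

The same bounds hold with one prime, and with two primes if $u_b^+$ is replaced by one.

Let $\theta=Aa$ and $\theta^0=A(\rho_1\bar u+e)$. By (18) and (23), $\|\theta\|+\|\theta^0\|\le CH$. By (16), $\|\theta\|_*\le C\sqrt{\mathcal D(a)}+C\lambda n^d|a|$. Since $\|a\|\le C|\bar u|$ and $\lambda n^d|\bar u|\le H$, the $L_p$ norm of $\|\theta\|_*$ is also at most $CH$.

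The idealized statistic is $S_1+S_2$, where

$$S_1=\big\langle\theta,\overline{u\delta\rho^{(2)}}\big\rangle,\qquad S_2=\langle\theta,\zeta\rangle,\qquad\zeta=\overline{\rho^{(2)}Y}.$$

We have $\overline{u\delta}=\bar u(1+\chi)$, where $\chi_b$ is a weighted mean of $\delta-1$ on $b$. So (7) gives $|\overline{u\delta}|_A\le2\sqrt M$ and

$$M_0:=\rho_1\rho_2\langle A\bar u,\overline{u\delta}\rangle\ge cM.$$

The difference $S_1-M_0$ equals $\rho_2\langle e,A\overline{u\delta}\rangle+\langle\theta^0,e'\rangle$ plus terms containing a tilde. By (23) and independence, the first two terms have $L_p$ norm at most $CH/\sqrt\ell$. By Cauchy–Schwarz, the others have norm at most $CHUD/\ell$. Using (18) and (22),

$$\|S_1-M_0\|_p\le C\sqrt v\,H+CM/D. \tag{24}$$

*Step 5: the noise term.* Both $\zeta$ and $S_2$ are odd in $Y$, so they have mean zero. The Poincaré inequality with (6) and (21) gives $\|\zeta_b\|_p\le C\sqrt v$. With $x_t=\theta_b\rho_t^{(2)}/\ell$ for $t\in b$,

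$$\nabla S_2=x+\sum_b\sum_{t\in b}\frac{\theta_bY_t}{\ell}\nabla\rho_t^{(2)}+\sum_b\sum_{t\in b}\frac{(A\zeta)_bu_t}{\ell}\nabla\rho_t^{(1)}.$$

By (21) and (18), the two sums contribute at most $CH/\sqrt\ell+C\sqrt v\,U/\sqrt\ell\le C\sqrt v\,H$.

For $x$ we use (16). The $L_p$ norm of $\ell^d|x|$ is at most $C\sqrt v\,H$, and

$$\ell\bar x=\rho_2\theta+\theta\tilde e''+(A\tilde e)e''+\theta^0e''.$$

We show that each of these four terms has $\|\cdot\|_*$ at most $CH$ in $L_p$. The first was treated in Step 4. The next two are bounded by $Cn^dHD/\ell\le CH$, using (16), (22) and (23). For the last, write $\|\cdot\|_*^2=\sum_j\langle g_j,\cdot\rangle^2$, where $\sum_jg_{jb}^2\le C$ for each $b$. Given $\theta^0$, inequality (23) bounds the squared $L_p$ norm of $\langle g_j\theta^0,e''\rangle$ by $C|g_j\theta^0|^2/\ell$. The sum over $j$ is at most $C|\theta^0|^2/\ell$. Therefore

$$\|S_2\|_p\le C\sqrt v\,H. \tag{25}$$

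*Step 6: conclusion.* With $\hat a=\overline{\hat u^{(1)}}$,

$$S_J-S_1-S_2=\big\langle\hat a-a,\ A\overline{u\delta\rho^{(2)}}+A\zeta\big\rangle+\big\langle A\hat a,\ \overline{(\hat u^{(2)}-u\rho^{(2)})y}\big\rangle .$$

Apply (20), (18), $u_t\le1$ and $\|y_t\|_p\le C\tau_t$. The $L_p$ norm of this difference is at most

$$CN_J^{-\alpha}|\bar u|(H+\sqrt v\,U)+CT^{-9}\le CN_J^{d-\alpha}M .$$

Together with (24) and (25), Markov's inequality gives

$$P(S_J\le0)\le C\big\{(v\Lambda_J/M)^{1/2}+D^{-1}+N_J^{d-\alpha}\big\}^p .$$

For large $p$, this and (17) prove (15).

Beyond $L\ge N^\epsilon$, the assumption on $L$ entered only through (22), which was used only for points that are not clean. If the change points are known, no such points occur in (12). This proves the last assertion. ∎

### Proof of Theorem 4.1

We may assume that $T$ is large. Suppose that under a prior on $(\mu,\sigma)$ with independent components every estimator has average risk at least $R_0$. Then Theorem 2.4(i) gives

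$$\Pi_T(L)\ge cR_0/EQ(\sigma). \tag{26}$$

We also use the fact that the squared Hellinger distance between the ends of a smooth path of densities, parametrized by $[0,1]$, is at most a constant times the largest Fisher information along the path.

**(i)** Round $L$ up and $N$ down to powers of two, and let $n=N/L$. Since $\Pi_T\ge1$, we may assume $\Lambda_0=n^dL^{-1/2}\ge1$. On the $b$th block of length $L$ put

$$\sigma_t=\frac1{2(1+\eta r_b)},\qquad \eta^2=\tfrac14n^{-d}L^{-1/2},$$

with independent random signs $r_b$. Note that $\eta^2\le N^{-d}$.

*The known–covariance risk.* Let a dyadic $B$ contain $n_B\ge2$ blocks. Each change of sign contributes at least $c\eta^2L^{1-2d}$ to $W_1(B)$. Except with probability $Ce^{-cn_B}$, there are at least $n_B/4$ changes. Since $(N/T)^{2m}\asymp N^{2d-1}$, we then have

$$|B|^{2m}W(B)\ge c\Lambda_0(n_B/n)^{2m+1}.$$

This exceeds one if $n_B\ge Cn\Lambda_0^{-1/(2m+1)}$. Summing over the levels in (4),

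$$EQ\le C(N/T)^{2m}\Lambda_0^{-2m/(2m+1)}. \tag{27}$$

*The average risk.* Apply Assouad's lemma to bumps $\beta\varphi_B/2$ on the dyadic intervals of length $N/T$, where $\beta=c_1N^{d-1/2}$. It gives $R_0\ge c(N/T)^{2m}$, and hence the theorem, provided one bump $\varphi$ has a small effect in total variation. After subtracting the other bumps from the data, we must compare

$$\frac{Y}{1+\eta r}\qquad\text{and}\qquad\frac{Y+\beta\varphi+\beta\eta r\varphi}{1+\eta r}.$$

By (5), replacing $Y$ by $Y+\beta\varphi$ costs at most $C\beta[\varphi]\le Cc_1$. It remains to treat the shift $\beta\eta r\varphi$.

A sequence $g$ with constant values $g_b$ on the blocks has $[g]^2\le CL^{1-2d}\sum g_b^2$. By (5) and $f\ge c$, the covariance of $Y$ therefore dominates the block diagonal matrix with blocks $\Sigma=c_0(I+L^{2d-1}\mathbf 1\mathbf 1')$. So $Y$ is the sum of independent $N(0,\Sigma)$ blocks and an independent Gaussian remainder $\xi$. Revealing $\xi$ can only increase the distance, and given $\xi$ the blocks are independent. After multiplication by $\Sigma^{-1/2}$, a block under the bump has the form

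$$x=\frac{\nu+G+r\vartheta\theta}{1+\eta r},\qquad\vartheta=0\text{ or }1.$$

Here $G$ is standard normal in $\mathbb R^L$, the vector $\nu$ is a function of $\xi$ with $E|\nu|^2\le CL$, and

$$|\theta|^2\le C\beta^2\eta^2(L^{1-2d}+L/n^2)\le Cc_1^2\eta^2n^{2d-1}.$$

We used that $\varphi$ varies by $O(1/n)$ on a block and that $L\le n^{2d}$.

Fix $\nu$, let $0\le\vartheta\le1$, and put $G_\pm=(1\pm\eta)x-\nu\mp\vartheta\theta$. Let $l$ be the log likelihood ratio between the two signs. The score for $\vartheta$ is the posterior mean of $r\langle\theta,G_r\rangle$, and the posterior mean of $r$ is $\tanh(l/2)$. Hence the modulus of the score is at most

$$\min(1,|l|)\,|\langle\theta,G\rangle|+|\langle\theta,G_+-G_-\rangle| .$$

Put $\varrho^2=\eta^2(L+|\nu|^2)+|\theta|^2$. Given the true sign $r$, we have $G_r=G$ and $G_{-r}=(1+\eta')G+e$, where $1+\eta'=(1-\eta r)/(1+\eta r)$ and $e$ is deterministic with $|e|\le C\varrho$. Therefore

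$$\pm l=L\log(1+\eta')-(\eta'+\eta'^2/2)|G|^2-(1+\eta')\langle e,G\rangle-|e|^2/2,$$

and $\|l\|_4\le C(\varrho+\varrho^2)$. The Fisher information is thus at most $C|\theta|^2\varrho^2$. Summing over the $n$ blocks and averaging over $\xi$, the squared Hellinger distance is at most

$$Cn\cdot c_1^2\eta^2n^{2d-1}\cdot\eta^2L\le Cc_1^2 .$$

For small $c_1$ the total variation distance is below $1/2$. Now (26) and (27) prove (i).

**(ii)** Let $Y$ be standard white noise, and let $n\asymp\log T$ be the largest integer with $4^n\le T^{m/(2m+1)}$. Independently on consecutive pairs, take $\sigma=2^{-i}$, $0\le i\le n$, with probability proportional to $(i+1)4^{-i}$.

Then $E\sigma^{-2}\asymp n^2$. For a dyadic $B$ with $|B|\ge C(Tn^2)^{-1/(2m+1)}$, Chernoff's bound gives $W(B)\ge cN_Bn^2$ except with probability $\exp(-cT^{m/(2m+1)})$. Hence $EQ\le C(Tn^2)^{-2m/(2m+1)}$.

Up to a factor bounded above and below, a pair of errors has density

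$$p(x)=\sum_{i=0}^n(i+1)\exp(-4^i|x|^2/2),\qquad x\in\mathbb R^2 .$$

On the annulus $2^{-j-1}<|x|\le2^{-j}$, $0\le j<n$, we have $p\ge c(j+1)^2$ and $|\nabla p|\le C(j+1)2^j$. The same bounds hold with $j=n$ on the disc $|x|\le2^{-n}$. Each of these regions contributes $O(1)$ to $\int|\nabla p|^2/p$. So does the region $|x|>1$, since by Cauchy–Schwarz the integrand is at most $\sum_i(i+1)16^i|x|^2\exp(-4^i|x|^2/2)$.

The Fisher information for a shift of a pair is therefore at most $Cn$. A bump $c_1|B|^m\varphi_B$ gives a squared Hellinger distance of at most $Cc_1^2Tn|B|^{2m+1}$. Assouad's lemma with $|B|\asymp(Tn)^{-1/(2m+1)}$ yields $R_0\ge c(Tn)^{-2m/(2m+1)}$, and (26) completes the proof. ∎
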